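# A Geometric Dichotomy for Random Forest Weighted Fréchet Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Yu and Zhu (2024) brought random forest weights into Fréchet regression to avoid the curse of dimensionality. Their convergence rate, however, has an exponent of order $1/p$, where $p$ is the number of predictors. We determine when the curse is avoided. For responses in a locally compact, geodesically complete Hadamard space there are exactly two cases. If every tangent cone is Euclidean, trees grown by Fréchet variance reduction learn every additive model of bounded variation from $O(\log p)$ observations, under any design. If a single tangent cone is not Euclidean, there is a fixed sparse linear model with binary predictors for which consistency requires $2^{(1-o(1))p}$ observations, however the forest is tuned. With continuous predictors and regular trees, the risk can then exceed $cn^{-C/p}$ even when only one predictor is relevant. The second case includes the space of phylogenetic trees. Finally, we give a splitting criterion that restores the sample size $O(\log p)$ for sparse additive models in every separable Hadamard space, with constants independent of dimension and curvature.

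## 1. Introduction

Distributions, covariance matrices and phylogenetic trees are examples of responses that have distances but no natural vector operations. Fréchet regression (Petersen and Müller, 2019) relates such random objects to Euclidean predictors through the conditional Fréchet mean. Its nonparametric versions use kernel smoothing. Schötz (2026) shows that the dimension of the response space need not affect the risk of the local constant estimator. The dimension of the predictor remains an obstacle.

For real responses, random forests (Breiman, 2001) can remove this obstacle, because greedy splitting finds the relevant predictors. Scornet, Biau and Vert (2015) proved consistency for additive models. Klusowski and Tian (2024) showed that it persists under arbitrary designs when $p$ grows almost exponentially with $n$. Other high-dimensional guarantees are due to Syrgkanis and Zampetakis (2020), Chi et al. (2022) and Xu, Cai and Tan (2026). Exponential lower bounds are known for interactions without marginal effects, such as parities (Tan, Klusowski and Balasubramanian, 2024).

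Capitaine et al. (2019) extended trees to random objects by splitting on the reduction in Fréchet variance. Qiu, Yu and Zhu (2024) used the resulting forest as an adaptive kernel, with the aim of mitigating the curse of dimensionality. Their theory, like that of Bulté and Sørensen (2023), follows Wager and Athey (2018) and makes the leaves shrink in all $p$ directions. It therefore gains nothing from the splitting criterion. Zhou (2026) gives guarantees for split selection in a related forest, and obtains the usual nonparametric rate when the forest neighborhoods localize in the relevant predictors. To our knowledge, it has not been determined for which response spaces the forest kernel finds those predictors.

We answer this question for locally compact, geodesically complete Hadamard spaces. Our contributions are threefold. First, if all tangent cones are Euclidean, we prove an upper bound for additive models in which $p$ enters only through $\log p$. Second, in every other space of the class we prove that the forest suffers the full curse of dimensionality. It does so on models that are linear in the predictors, and under every splitting criterion that vanishes when the two children have the same Fréchet mean. Third, we show that splitting on squared distances to finitely many anchor points removes the obstruction in all separable Hadamard spaces.

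Several ingredients have precedents. The lower bound rests on stickiness, the insensitivity of some Fréchet means to small perturbations (Hotz et al., 2013; Lammers, Tran Van and Huckemann, 2023; Lammers, Nye and Huckemann, 2024). Its effect on splitting resembles a defect of the misclassification impurity noted by Breiman et al. (1984). Comparison of a greedy tree with a response-free tree is used by Tan, Klusowski and Balasubramanian (2024). Our upper bound adapts the summation by parts of Klusowski and Tian (2024). Smoothness plays a similar role in greedy approximation in Banach spaces (Donahue et al., 1997).

Section 2 describes the estimator. Section 3 states the dichotomy and the bounds behind it. Section 4 introduces anchored splitting, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2. Forests for Random Objects

### 2.1 Preliminaries

#### 2.1.1 Fréchet Regression

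Throughout, $(\Omega,d)$ is a separable Hadamard space, that is, a complete separable CAT(0) space. Responses lie in a closed convex set $\Omega_0$ of diameter at most $1$. Any bounded set can be accommodated by rescaling $d$. For a distribution $P$ on $\Omega_0$, put
$$
M_P(y)=\int d^2(z,y)\,P(dz),\qquad V(P)=\min_{y\in\Omega}M_P(y),\qquad \mathcal E(P,y)=M_P(y)-V(P).
$$
The excess $\mathcal E(P,y)$ is convex in $P$. The minimizer $m(P)$ of $M_P$ is unique and lies in $\Omega_0$. We use the following standard facts (Sturm, 2003), where $W_1$ is the Wasserstein distance and $\operatorname{Lip}$ the Lipschitz constant on $\Omega$:
$$
d^2(y,m(P))\le \mathcal E(P,y)\le 2d(y,m(P))\qquad (y\in\Omega_0),\tag{1}
$$
$$
2d(m(P),m(Q))\le \operatorname{Lip}(M_P-M_Q)\le 2W_1(P,Q).\tag{2}
$$

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\Omega_0$, with $p\ge2$. The law of $X$ is the *design*. The family $(P_x)_{x\in[0,1]^p}$ of conditional laws of $Y$ is the *model*. Write $M_\oplus(x,y)=M_{P_x}(y)$. The target is $m_\oplus(x)=m(P_x)$.

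#### 2.1.2 Tangent Cones

The tangent cone $T_o$ at $o\in\Omega$ is the Euclidean cone over the space of directions at $o$. It carries the pairing $\langle v,w\rangle=|v||w|\cos\angle(v,w)$. The element $\log_oz\in T_o$ has length $d(o,z)$ and points toward $z$. The law of cosines and the first variation formula (Bridson and Haefliger, 1999, Chapters II.1 and II.3) give
$$
d^2(z,y)\ge d^2(z,o)-2\langle\log_oz,\log_oy\rangle+d^2(o,y),\tag{3}
$$
$$
\frac{d}{du}\Big|_{u=0+}d^2(z,\gamma(u))=-2\langle\log_oz,v\rangle,\tag{4}
$$
where $\gamma$ is a unit-speed geodesic leaving $o$ in direction $v$.

#### 2.1.3 Fréchet Trees

Each tree draws $2s\le n$ observations at random without replacement. Half are *structure points*, which determine the cuts. The others are *prediction points*. The trees are therefore honest.

A cut $(j,c)$ divides a node $A$ into $A_l=A\cap\{x^{(j)}<c\}$ and $A_r=A\setminus A_l$. Let $N,N_l,N_r$ count the structure points in these sets, and let $\hat P_A,\hat P_{A_l},\hat P_{A_r}$ be the empirical laws of their responses. The variance reduction criterion is
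$$
\mathcal L(j,c)=V(\hat P_A)-\frac{N_l}{N}V(\hat P_{A_l})-\frac{N_r}{N}V(\hat P_{A_r}).\tag{5}
$$
The *fully grown tree* applies the following rules recursively.

(a) (*Admissibility*) A cut is admissible if $\min(N_l,N_r)\ge\min(\alpha N,\beta)$, where $0<\alpha\le1/3$ and $1\le\beta\le\infty$. A node with no admissible cut is terminal.

(b) (*Feature sampling*) The predictors that have an admissible cut are listed in uniformly random order, and the first $\mathrm{mtry}$ of them are examined. The number $\mathrm{mtry}\in\{1,\dots,p\}$ may be fixed or drawn independently at each node. Put $\lambda=E(\mathrm{mtry})/p$.

(c) (*Selection*) The examined admissible cut with the largest criterion is used. Ties go to the predictor listed first, then to the most balanced cut, then to the leftmost one. Thresholds lie midway between adjacent observed values.

The choice $\beta=1$ gives the unrestricted rule of Qiu, Yu and Zhu (2024, Section 2.1.2). The choice $\beta=\infty$ gives $\alpha$-regular trees, with the fraction counted among structure points. Taking $\mathrm{mtry}=1$ with positive probability gives random-split trees.

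### 2.2 Local Constant Method

Fix a depth $1\le K\le\infty$. Let $L(x)$ be the last node of depth at most $K$ on the path to $x$ that contains a prediction point. Let $\hat P_x$ be the average, over $B\ge1$ trees, of the empirical laws of the prediction responses in $L(x)$. The random forest weighted local constant estimator and its risk are
$$
\hat r_\oplus(x)=m(\hat P_x),\qquad \mathcal R_n=E\,d^2\big(\hat r_\oplus(X),m_\oplus(X)\big),
$$
where $X$ is an independent test point. A *tuning* is a choice of $B,s,K,\alpha,\beta$ and the law of $\mathrm{mtry}$.

**Example 1.** Glue three half-lines at a point $o$, and mark the point at distance $1/2$ from $o$ on each. A law on the three marks has mean $o$ unless one mark has mass above $1/2$.

Let $X$ be uniform on $\{0,1\}^p$. Give the first mark probability $0.3(x^{(1)}+x^{(2)})$ and divide the rest equally. Then $m_\oplus(x)$ lies on the first half-line at distance $0.1\,x^{(1)}x^{(2)}$ from $o$. Both relevant predictors have marginal effects on this distance.

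Yet on each half of the cube, every mark has probability at most $0.45$. All children of the root therefore have mean $o$. With high probability, (5) is exactly zero for every cut once $s$ is a large multiple of $\log p$.

## 3. Theoretical Properties

### 3.1 The Dichotomy

We consider the following conditions.

(A1) $\Omega$ is locally compact and geodesically complete, meaning that every geodesic segment extends to a line.

(A2) The model is additive: $M_\oplus(x,y)=M_0(x)+\sum_{j=1}^pM_j(x^{(j)},y)$ for all $x$ and $y$. Moreover, for some $\mathcal V\ge1$,
$$
\sum_{j=1}^p\ \sup_{0\le t_0<\dots<t_k\le1}\ \sum_{i=1}^k\operatorname{Lip}\{M_j(t_i,\cdot)-M_j(t_{i-1},\cdot)\}\le\mathcal V .
$$

A space satisfying (A1) is *smooth* if each tangent cone is isometric to a Euclidean space, and *singular* otherwise. Hadamard manifolds are smooth. They include positive-definite matrices with the affine-invariant or Log-Cholesky metric. Open books with at least three pages are singular. So are the spaces of interior edge lengths of phylogenetic trees with at least four leaves (Billera, Holmes and Vogtmann, 2001).

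For Hilbert space responses, (A2) says that $m_\oplus$ is additive with total variation at most $\mathcal V/2$, and it places no further restriction on the noise. In general spaces it covers models of bounded variation with one relevant predictor, and mixtures of such models. It also covers models in which $M_\oplus$ is affine in $x$, for which global Fréchet regression is correctly specified.

**Theorem 1.** *Suppose that (A1) holds.*

*(a) Let $\Omega$ be smooth. Given $\Omega_0$, $\mathcal V$ and $\varepsilon,\lambda_0>0$, there are $K$ and $C$ with the following property. Whenever $n\ge C\log p$, the forest with depth $K$, $s=\lfloor n/2\rfloor$, $\beta=1$ and $\lambda\ge\lambda_0$ has $\mathcal R_n\le\varepsilon$ for every design and every model satisfying (A2).*

*(b) Let $\Omega$ be singular, and let $X$ be uniform on $\{0,1\}^p$. There are a ball $\Omega_0$, an integer $q$ and a model, none depending on $p$, such that $P_x$ is affine in $x^{(1)}+\dots+x^{(q)}$ and (A2) holds with $\mathcal V=4$. For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that this model has $\mathcal R_n\ge\varepsilon$ for all large $p$, all $n\le2^{(1-\eta)p}$ and every tuning.*

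**Remark 2.** If $n/2^p\to\infty$, taking a separate Fréchet mean at each of the $2^p$ design points is consistent. In case (b), the forest does not improve on the exponent of this table lookup.

### 3.2 Rate of Convergence in Smooth Spaces

In this subsection, $\Omega$ is either a smooth space satisfying (A1) or a separable Hilbert space. The latter case covers univariate distributions with the Wasserstein metric, through their quantile functions. For $0\le u\le1$ define
$$
\rho(u)=\sup\Big\{\tfrac12d^2(z,\gamma(u))+\tfrac12d^2(z,\gamma(-u))-d^2(z,\gamma(0))\Big\},
$$
where $z\in\Omega_0$ and $\gamma$ ranges over unit-speed lines with $\gamma(0)\in\Omega_0$.

For a box $A$, let $P_A$ be the law of $Y$ given $X\in A$. Put
$$
W(A)=\min_yE\{d^2(Y,y)1(X\in A)\},\qquad e(A)=E\{\mathcal E(P_X,m(P_A))\mid X\in A\}.
$$
The first step is to show that a node with a large approximation error $e(A)$ has a good cut.

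**Lemma 3.** *We have $\rho(u)=o(u)$ as $u\to0$. Under (A2), every box $A$ of positive probability has a cut such that, for all $u\in[0,1]$,*
$$
W(A)-W(A_l)-W(A_r)\ge2\Pr(X\in A)\,\{u\,e(A)/\mathcal V-\rho(u)\}.
$$

**Theorem 4.** *There is a universal constant $C_*$ such that, if (A2) holds and*
$$
s\ge C_*8^K\{\log(sp)+\beta\},\tag{6}
$$
*then for every design*
$$
\mathcal R_n\le2\Big\{\mathcal V\inf_{0<u\le1}\frac{\rho(u)+(\lambda K)^{-1}}{u}\Big\}^{1/2}+\frac1K .
$$
*If also $\rho(u)\le\zeta u^2$ with $\zeta\ge1$, then $\mathcal R_n\le9\zeta^2\mathcal V^2/(\lambda K)$.*

**Remark 5.** In a Hilbert space, $\zeta=1$. On a Hadamard manifold with sectional curvature at least $-\kappa^2$, Hessian comparison gives $\zeta=1+2\kappa$. The order $1/K$ is the one obtained for real responses by Klusowski and Tian (2024). The dimension of $\Omega$ does not appear.

### 3.3 Lower Bounds in Singular Spaces

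Now let $\Omega$ satisfy (A1), and fix $o$ with $T_o$ not Euclidean. Let $\Omega_0$ be a closed ball about $o$ with any radius in $(0,1/2]$. Every such point supports a configuration like that of Example 1.

**Lemma 6.** *There are points $y_1,\dots,y_r\in\Omega_0$, constants $\gamma_0,c_1>0$, and distributions $R_\tau=R_0+\tau\mu$, $-1\le\tau\le1$, on these points, such that:*

*(i) $R_0$ charges every $y_a$. Every distribution on these points whose masses are each within $2\gamma_0$ of those of $R_0$ has mean $o$.*

*(ii) $c_1(1-\tau)\le d(m(R_\tau),m(R_1))\le1-\tau$ for all $\tau$.*

We consider two designs:

(B) $X$ is uniform on $\{0,1\}^p$.

(C) $X$ is uniform on $[0,1]^p$.

The model is $P_x=R_{g(x)}$, where $g$ satisfies the following condition for a small $\delta>0$.

(A3) The function $g$ is Lipschitz, takes values in $[-1,1]$, and depends only on the first $q$ predictors. It equals $1$ somewhere on the support of $X$, and $Eg^2(X)\le\delta^2$. Let $g_j(t)$ be the expectation of $g(X)$ with $X^{(j)}$ set to $t$. Then $|g_j(t)|\le\delta$ for all $j$ and all $t\notin(1/4,3/4)$.

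Under either design, (A3) holds for the linear function
$$
g(x)=q^{-1}\sum_{j\le q}(2x^{(j)}-1),\qquad q\ge\max(1,\delta^{-2}).\tag{7}
$$
Under (C), it also holds with $q=1$ for a sufficiently narrow smooth bump of height $1$ centered at $1/2$.

Let $G_x$ be the event that the path to $x$ in a fully grown tree contains no cut on any of the first $q$ predictors.

**Proposition 7.** *There are $\delta\in(0,1/2]$ and $C_0$, depending only on the objects in Lemma 6 and, under (C), on $\alpha$, with the following property. Fix $g$ satisfying (A3) and $\eta\in(0,1)$. Then*
$$
\Pr(G_x)\ge\{1-o(1)\}\times
\begin{cases}
\{1-(q+\log_2n)/p\}^q&\text{under (B), if } n\le2^{(1-\eta)p},\\[2pt]
(1-q/p)^{\log_2n}&\text{under (C), if }\beta\ge C_0\log(np).
\end{cases}
$$
*Here $o(1)\to0$ as $p\to\infty$, uniformly in $n$, in $x$ in the support of $X$, and in the remaining tuning parameters.*

Averaging over trees does not compensate for the missing cuts.

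**Theorem 8.** *In the setting of Proposition 7, there are $c,C,p_0>0$ such that the following hold for all $p\ge p_0$.*

*(a) Under (B), $\mathcal R_n\ge c$ for all $n\le2^{(1-\eta)p}$ and every tuning.*

*(b) Under (C), $\mathcal R_n\ge c\,n^{-C/p}$ for all $n$ and every tuning with the given $\alpha$ and with $\beta\ge C_0\log(np)$.*

Part (b) includes $\alpha$-regular trees. For them, an exponent of order $1/p$, as in the rate of Qiu, Yu and Zhu (2024), is unavoidable even with one relevant predictor.

**Remark 9.** The proofs use only two properties of (5). It is a function of the responses in the two children, and it vanishes when their Fréchet means agree. Proposition 7 and Theorem 8 therefore hold for every such criterion. One example is $N_lN_r\,d^2(m(\hat P_{A_l}),m(\hat P_{A_r}))$, the metric version of the criterion of Athey, Tibshirani and Wager (2019). Under (B) each predictor offers a single cut, so the 2-means shortcut of Capitaine et al. (2019) is covered as well.

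**Remark 10.** Inconsistency does not depend on honesty or on how the trees are combined. Suppose that $\log n=o(p)$ in Proposition 7, so that $\Pr(G_x)\to1$. Obtain $X'$ from $X$ by redrawing its first $q$ coordinates. On $G_X$ the two points follow the same path. By (2), $E\,d(\hat r_\oplus(X),\hat r_\oplus(X'))\to0$. This remains true if structure points also serve as prediction points, or if the forest returns the Fréchet mean of the tree predictions. But $E\,d(m_\oplus(X),m_\oplus(X'))$ is a positive constant, so none of these estimators is consistent.

## 4. Anchored Splitting

In Example 1 the children have different Fréchet functions with a common minimizer and zero variance reduction. This suggests comparing the functions at other points. Given *anchors* $a_1,\dots,a_J\in\Omega_0$, define
$$
\Phi(z)=\frac1{\sqrt J}\Big(d^2(z,a_i)-\frac1J\sum_{k=1}^Jd^2(z,a_k)\Big)_{i\le J}\in\mathbb R^J .
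$$
The *anchored forest* grows its trees by applying (5) to the Euclidean responses $\Phi(Y_i)$. It then computes $\hat r_\oplus$ from the original responses as before. No Fréchet mean in $\Omega$ is needed during splitting. For real responses and at least two distinct anchors, the rule is ordinary CART.

Splitting on a Hilbert space embedding is an established idea (Geurts, Wehenkel and d'Alché-Buc, 2006; Ćevid et al., 2022), applied to random objects by Qiu, Yao and Yu (2026). The map $\Phi$ is chosen because it preserves (A2), and because a number of anchors independent of $\Omega$ suffices.

**Theorem 11.** *Let $\Omega$ be any separable Hadamard space, and suppose that (A2) and (6) hold. Let the anchors be independent of the observations used by the trees, and put $D=E\min_id(m_\oplus(X),a_i)$. For every design, the anchored forest satisfies*
$$
\mathcal R_n\le3\Big\{D+\mathcal V\sqrt{J/(\lambda K)}\Big\}^{1/2}+\frac1K.\tag{8}
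$$
*Consequently, for $\beta=1$ and $\lambda\ge\lambda_0$, risk at most $\varepsilon$ is attained whenever $n\ge C\log p$ in each of the following cases.*

*(a) $\Omega_0$ is compact and the anchors form a sufficiently fine net. Here $C$ depends only on $\Omega_0,\mathcal V,\lambda_0,\varepsilon$.*

*(b) At most $q$ terms in (A2) have nonzero variation, and the anchors are the Fréchet means of $J$ disjoint groups of $\ell$ responses set aside from the sample. Here $J,\ell,K$ and $C$ can be chosen to depend only on $q,\mathcal V,\lambda_0,\varepsilon$.*

Both parts apply to the model in Theorem 1(b). The exponential cost there is thus caused by the splitting criterion.

## 5. Discussion

An upper curvature bound makes Fréchet means easy to estimate, but it does not make them informative about where to split. Under (A1), variance reduction learns additive models in high dimensions exactly when all tangent cones are Euclidean. The distribution and matrix spaces used in the simulations of Qiu, Yu and Zhu (2024) are on the favorable side, while phylogenetic tree space is not.

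Several cases are not covered. We have not treated positive curvature or the local linear estimator. For continuous predictors, our lower bound excludes trees that may separate fewer than $C_0\log(np)$ points from a large node; for binary predictors there is no such exclusion. The constants in Theorem 11 grow very quickly as $\varepsilon\to0$, and an economical choice of anchors remains to be found.

## Appendix A. Proofs

### A.1 Some Preparation

The first lemma is a known stability argument; see Escande (2024) and Schötz (2026).

**Lemma 12.** *If $\hat P$ is the empirical law of $N$ independent draws from $P$, then $0\le V(P)-EV(\hat P)\le2/N$ and $E\,d^2(m(\hat P),m(P))\le2/N$.*

*Proof.* Put $\hat m=m(\hat P)$. Let $\hat m'$ be the mean after the first draw $Y_1$ is replaced by an independent copy. By (2), $d(\hat m,\hat m')\le1/N$. By symmetry,
$$
E\{M_P(\hat m)-V(\hat P)\}=E\{d^2(Y_1,\hat m')-d^2(Y_1,\hat m)\}\le2/N .
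$$
Combine this with (1) and $EV(\hat P)\le V(P)$. ∎

Let $\hat W(A)=\min_ys^{-1}\sum_id^2(Y_i,y)1(X_i\in A)$, with the sum over structure points. Let $Z$ be the supremum of $|\hat W(A)-W(A)|$ over intersections $A$ of at most $K$ coordinate half-spaces.

**Lemma 13.** *For a universal constant $C$, $EZ\le C\sqrt{K\log(sp)/s}+(K+2)/s$.*

*Proof.* Fix $A$. Conditioning on the number of points in $A$ and using Lemma 12 gives $0\le W(A)-E\hat W(A)\le2/s$. One observation changes $\hat W(A)$ by at most $1/s$. Hence $\hat W(A)-E\hat W(A)$ is sub-Gaussian with variance proxy $1/(4s)$.

Take the open and closed half-spaces at the $i/s$ quantiles of each predictor, together with the empty set and the whole cube. Their $K$-fold intersections form a family of at most $(6sp)^K$ sets. Each $A$ lies between two members $A^-\subset A\subset A^+$ with $\Pr(X\in A^+\setminus A^-)\le K/s$. Both $W$ and $\hat W$ are monotone under inclusion, and $W(A^+)-W(A^-)\le K/s$. The sub-Gaussian maximal inequality over the finite family finishes the proof. ∎

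Let $A_t(x)$ be the cell containing $x$ in a tree's partition at depth $t$, with earlier terminal nodes retained.

**Lemma 14.** *For any splitting rule that does not use the prediction points,*
$$
\mathcal R_n\le E\,\mathcal E\big(P_{A_K(X)},m_\oplus(X)\big)+4\cdot2^K/s .
$$

*Proof.* By (1) and convexity, $d^2(\hat r_\oplus(x),m_\oplus(x))$ is at most the average over trees of the excess of $m_\oplus(x)$ under the tree's empirical law.

For one tree, condition on its partition and on the number $N$ of prediction points in $A=A_K(x)$. If $N\ge1$, their responses are independent draws from $P_A$. Lemma 12 then bounds the expected excess by $\mathcal E(P_A,m_\oplus(x))+2/N$. If $N=0$, the excess is at most $1$. In both cases the additional term is at most $4/(N+1)$. Since $E(N+1)^{-1}\le\{s\Pr(X\in A)\}^{-1}$, summing over at most $2^K$ cells proves the claim. ∎

### A.2 Proofs of Results in Section 3.2

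*Proof of Lemma 3.* In a Hilbert space, $\rho(u)=u^2$. Under (A1), closed balls are compact, so the pairs $(z,\gamma|_{[-1,1]})$ in the definition of $\rho$ form a compact set. The function $f(u)=d^2(z,\gamma(u))$ is convex. Hence $\{f(u)+f(-u)-2f(0)\}/u$ decreases as $u\downarrow0$, and it is continuous in $(z,\gamma)$. The two directions of $\gamma$ at $\gamma(0)$ are opposite vectors of a Euclidean space, so (4) shows that the limit is zero. Dini's theorem gives $\rho(u)=o(u)$. Since $f(-u)\ge f(0)-uf'(0)$, we also have
$$
f(u)\le f(0)+uf'(0)+2\rho(u).\tag{9}
$$

Fix $A$ and put $o=m(P_A)$. Write $E_A$ for expectation given $X\in A$, and define
$$
\psi(x)=\int\log_oz\,P_x(dz)\in T_o .
$$
Every unit vector $v\in T_o$ is the initial direction of a line $\gamma_v$. Under (A1), this is part of Lytchak and Nagano (2019, Section 5). By (4), the derivative of $M_\oplus(x,\gamma_v(u))$ at zero is $-2\langle\psi(x),v\rangle$.

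This has two consequences. First, $E_A\psi(X)=0$, because $o$ minimizes $M_{P_A}$. Second, (A2) gives $\psi(x)=\psi(0)+\sum_j\psi_j(x^{(j)})$, where the total variations satisfy $\sum_j\operatorname{TV}(\psi_j)\le\mathcal V/2$.

By (3), $M_\oplus(x,y)\ge M_\oplus(x,o)-|\psi(x)|^2$ for all $y$. Therefore
$$
e(A)\le E_A|\psi(X)|^2=\sum_jE_A\langle\psi(X),\psi_j(X^{(j)})\rangle
\le\frac{\mathcal V}2\sup_{j,c}\big|E_A\{\psi(X)1(X^{(j)}\ge c)\}\big| .
$$
For step functions $\psi_j$, the last inequality is summation by parts, using $E_A\psi(X)=0$. Open half-lines are handled as limits of closed ones. The general case follows because a function of bounded variation is a uniform limit of step functions with no larger variation.

If $e(A)=0$, any cut satisfies the claim. Otherwise choose a cut for which $w=E_A\{\psi(X)1(X\in A_r)\}$ has $|w|\ge e(A)/\mathcal V$. Put $v=w/|w|$. Predict $o$ on $A_l$ and $\gamma_v(u)$ on $A_r$. By (9), this lowers the conditional expected squared distance by at least $2u|w|-2\rho(u)$. ∎

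*Proof of Theorem 4.* Put $e_t=E\,e(A_t(X))$. This is the expected sum of $W$ over the cells at depth $t$, minus $EV(P_X)$. Hence $1\ge e_0\ge e_1\ge\dots\ge0$.

Condition on the structure points and on the partition at depth $t<K$. For a cell $A$, let $\Delta_A$ be the decrease in $W$ given by the cut in Lemma 3. There are two cases.

* If this cut is not admissible, one child has fewer than $\beta$ structure points. The cut then decreases $\hat W$ by at most $\beta/s$, so $\Delta_A\le3Z+\beta/s$.
* If it is admissible, its predictor is examined with probability at least $\lambda$. The selected cut then decreases $\hat W$ at least as much, so it decreases $W$ by at least $\Delta_A-6Z$.

No cut increases the sum of $W$. In both cases, the expected decrease at $A$ is thus at least $\lambda\Delta_A-6Z-\beta/s$.

By Lemma 13 and (6), a large universal $C_*$ ensures $2^K(6EZ+\beta/s)\le K^{-2}$ and $4\cdot2^K/s\le1/K$. Summing over cells gives, for every $u\in[0,1]$,
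$$
e_t-e_{t+1}\ge2\lambda\{ue_t/\mathcal V-\rho(u)\}-K^{-2}.\tag{10}
$$
Sum over $t<K$ and use $e_t\ge e_K$ to obtain $e_K\le\mathcal V\{\rho(u)+(\lambda K)^{-1}\}/u$. Both sides of (1) give
$$
E\,\mathcal E(P_{A_K(X)},m_\oplus(X))\le2E\,d\big(m(P_{A_K(X)}),m_\oplus(X)\big)\le2\sqrt{e_K}.
$$
Lemma 14 now yields the first bound.

Suppose that $\rho(u)\le\zeta u^2$. Put $a=\lambda/(2\zeta\mathcal V^2)$ and take $u=e_t/(2\zeta\mathcal V)$ in (10). This gives $e_t-e_{t+1}\ge ae_t^2-K^{-2}$. Either $ae_K^2\le2K^{-2}$, or $e_t-e_{t+1}\ge ae_t^2/2$ for all $t<K$. In the latter case, $1/e_{t+1}-1/e_t\ge a/2$. In both cases,
$$
e_K\le\frac2{aK}=\frac{4\zeta\mathcal V^2}{\lambda K}.\tag{11}
$$
Integrating (9) along a line through $m(P)$ gives $\mathcal E(P,y)\le2\zeta d^2(y,m(P))$ for $y\in\Omega_0$. Lemma 14 then gives $\mathcal R_n\le2\zeta e_K+1/K$, which proves the second bound. ∎

### A.3 Proofs of Results in Section 3.3

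We use two geometric results.

* Under (A1), every tangent cone satisfies (A1). Its space of directions is a compact, geodesically complete CAT(1) space, and every direction is realized by a geodesic ray (Lytchak and Nagano, 2019, Section 5).
* A Hadamard space that is a union of lines parallel to a given line is isometric to a product $\mathbb R\times C'$ (Bridson and Haefliger, 1999, Theorem II.2.14).

*Proof of Lemma 6.* Write $T_o=\mathbb R^k\times C$ with $k$ maximal and the apex at $(0,0)$. A maximum exists because the space of directions is compact. The fiber $\{0\}\times C$ is a subcone satisfying (A1). It is not a point, since $T_o$ is not Euclidean. Let $\Sigma$ be its space of directions.

Call $w,\bar w\in\Sigma$ *antipodal* if their angle is $\pi$. For such a pair, the triangle inequality for angles gives
$$
\langle v,w\rangle+\langle v,\bar w\rangle\le0\qquad(v\in\Sigma).\tag{12}
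$$

We claim that for each $v$, some antipodal pair makes (12) strict. Suppose not. Geodesic completeness provides an antipode $\bar v$ of $v$. For any antipode $w$ of $\bar v$, equality in (12) gives $\langle v,w\rangle=1$. Thus $v$ is the only antipode of $\bar v$.

Now take $u\in\Sigma\setminus\{v,\bar v\}$, and extend the geodesic from $\bar v$ to $u$ to length $\pi$. A local geodesic of this length in a CAT(1) space is minimizing, so it ends at $v$. The cone over it is a flat half-plane bounded by the line through $v$ and $\bar v$. Every point of $C$ therefore lies on a parallel to that line. Hence $C$ splits off a line, contradicting the maximality of $k$. The claim follows.

By compactness and (12), there are finitely many antipodal pairs for which the sum of the left sides of (12) is bounded above by a negative constant on $\Sigma$. Choose points of $\Omega_0$ in these directions, all at the same positive distance from $o$. Give them equal masses and merge repetitions. This gives a law $Q$ on points $y_1,\dots,y_r$ such that
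$$
\sup_{v\in\Sigma}\int\langle v,\log_oz\rangle\,Q(dz)<0 .
$$
The inequality persists for every law $Q'$ on these points that is close enough to $Q$. The $\mathbb R^k$ component of a tangent vector does not contribute to its pairing with $\log_oy_a$. Thus $\int\langle v,\log_oz\rangle Q'(dz)\le0$ for all $v\in T_o$, and (3) gives $m(Q')=o$.

The laws on $\{y_1,\dots,y_r\}$ with mean $o$ form a closed convex set, and $Q$ is an interior point. Put
$$
Q_t=(1-t)Q+t\delta_{y_1},\qquad f(t)=d(o,m(Q_t)).
$$
The continuous function $f$ vanishes exactly on an interval $[0,t_*]$ with $0<t_*<1$. For $t<t_*$, the law $Q_t$ is an interior point of that convex set.

Let $h=\frac14\min(t_*,1-t_*)$, $t_0=t_*-h$ and $c_0=f(t_*+h)/(4h)$. Let $t_1$ maximize $f(t)-c_0(t-t_0)$ on $[t_0,t_*+h]$. The maximum is positive, so $\theta=t_1-t_0$ lies in $(0,2h]$. Define $R_\tau=Q_{t_0+\tau\theta}$. These are distributions for $|\tau|\le1$, and (i) holds for some $\gamma_0>0$.

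For $\tau\ge0$, the choice of $t_1$ gives $f(t_1)-f(t_0+\tau\theta)\ge c_0\theta(1-\tau)$. For $\tau<0$, the difference equals $f(t_1)\ge c_0\theta$. This proves the lower bound in (ii) with $c_1=c_0\theta/2$. The upper bound follows from (2). ∎

*Proof of Proposition 7.* Call the first $q$ predictors relevant. We require $\delta\le\gamma_0/10$ and fix its value at the end. In this proof, $c$ and $C$ depend only on the objects in Lemma 6 and, under (C), on $\alpha$.

Let $M=C_1\log p$, with $C_1$ chosen below. Put $\nu_t=s2^{-t}$, and let $T$ be the least $t\ge0$ with $\nu_t\le M$. For large $p$, $T\le\log_2n$.

*Step 1: a path that ignores the responses.* Generate the lists at the first $T$ nodes on the path to $x$ from independent uniform orderings of all $p$ predictors, deleting those without an admissible cut. Let $j_t$ be the first predictor in the ordering at depth $t$. Under (B), skip $j_0,\dots,j_{t-1}$ when making this choice.

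Define boxes $A_0\supset\dots\supset A_T$ containing $x$, starting from the whole cube, by cutting $A_t$ on $j_t$. Under (B) use the unique cut, and under (C) use the most balanced cut as in rule (c).

Let $F$ be the event that no $j_t$, $t<T$, is relevant. Under (C), $\Pr(F)=(1-q/p)^T$. Under (B),
$$
\Pr(F)=\binom{p-T}{q}\Big/\binom pq\ge\Big(1-\frac{T+q}p\Big)^q .
$$
From now on, condition on orderings for which $F$ holds. The boxes then depend only on irrelevant predictors. Given those predictors, the relevant predictors and responses in each box are independent across observations and have their original joint law. It remains to show that $G_x$ has conditional probability $1-o(1)$.

*Step 2: in large nodes all cuts tie.* Fix $t<T$ and a predictor $j$. Given the irrelevant predictors and the values $X_i^{(j)}$, the responses in $A_t$ are independent with laws $R_{g_j(X_i^{(j)})}$. Consider a child with $N'$ points, produced by a cut on $j$, on which $|g_j(X_i^{(j)})|$ has average at most $\gamma_0$. Each mass of $\mu$ is at most $1$ in absolute value. By Hoeffding's inequality and Lemma 6(i), the child has mean $o$ except with probability
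$$
2r\exp(-2\gamma_0^2N').\tag{13}
$$

Under (B), the condition on $g_j$ always holds. Each half of $A_t$ along an unused predictor has a binomial number of points with mean $\nu_t/2$. Except with probability $Cpe^{-c\nu_t}$, all these counts lie in $[\nu_t/3,2\nu_t/3]$. All cuts on unused predictors are then admissible.

Under (C), the node has $N\in\{\lfloor\nu_t\rfloor,\lceil\nu_t\rceil\}$ points, and the most balanced cut on each predictor is admissible. For irrelevant $j$, $|g_j|=|Eg(X)|\le\delta$. For relevant $j$, $E|g_j(X^{(j)})|\le\delta$. Hence, except with probability $3e^{-cN}$:

* each of $[0,1/4]$ and $[3/4,1]$ contains at least $N/5$ of the values $X_i^{(j)}$;
* the average of $|g_j(X_i^{(j)})|$ over the node is at most $\gamma_0/5$.

On this event, a child with at most $N/5$ points has $|g_j|\le\delta$ at each point. A larger child has average at most $\gamma_0$. So (13) applies to every admissible child, with $N'\ge\min(\alpha N,\beta)$. Take $C_0=2/\gamma_0^2$.

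Under either design, a union bound over predictors and cuts shows that the probability of any failure at $A_t$ is at most
$$
Cp\,\nu_t\{e^{-c\nu_t}+(np)^{-4}\}.
$$
The numbers $\nu_t$, $t<T$, are geometric and exceed $M$. With $C_1=4/c$, these bounds sum to $O(1/p)$. In the absence of failures, every admissible cut of every $A_t$, $t<T$, has criterion zero. By rule (c), the actual path begins with $A_0,\dots,A_T$.

*Step 3: small nodes carry too little information.* Let $I$ index the structure points in $A_T$. We have $|I|\le2M$, always under (C), and except with probability $e^{-M/3}$ under (B). Condition on such an $I$. Grow the full subtree from $A_T$, and let $H$ be the event that it contains a relevant cut.

Let $\Pr_0$ be the law obtained by replacing the responses in $I$ with independent draws from $R_0$, independent of all predictors. We claim that under $\Pr_0$ the subtree treats at least $\eta p$ predictors exchangeably, including all relevant ones.

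Under (B), the $p-T$ unused columns restricted to $I$ are independent and identically distributed. Under (C), permuting the values of any one predictor among the points of $I$ preserves their joint density. By induction on $t$, it also leaves every box $A_t$ and its index set unchanged. The $p$ rankings of $I$ are therefore independent and uniform. The predictors selected in the subtree depend on the predictor values only through these rankings. This proves the claim.

The subtree has fewer than $2M$ cuts, so $\Pr_0(H)\le2Mq/(\eta p)$. The likelihood ratio of the true law to $\Pr_0$ is
$$
\Lambda=\prod_{i\in I}\frac{R_{g(X_i)}(\{Y_i\})}{R_0(\{Y_i\})}.
$$
Put $\chi=\sum_a\mu(\{y_a\})^2/R_0(\{y_a\})$. Since $\mu$ has total mass zero,
$$
E_0\Lambda^2=\{1+\chi Eg^2(X)\}^{|I|}\le\exp(2M\chi\delta^2).
$$
The constant $C_1$ does not depend on $q$ or $g$. We may therefore fix $\delta$ with $\delta^2\le1/(4C_1\chi)$, which gives $E_0\Lambda^2\le\sqrt p$. By the Cauchy–Schwarz inequality,
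$$
\Pr(H)\le\{2Mq/(\eta\sqrt p)\}^{1/2}\to0 .
$$
Together with Step 2, this proves the proposition. ∎

*Proof of Theorem 8.* For large $p$, Proposition 7 gives $\Pr(G_x)\ge\varrho$ for all $x$ in the support, where
$$
\varrho=\tfrac12(\eta/2)^q\ \text{ under (B)},\qquad \varrho=\tfrac12n^{-2q/p}\ \text{ under (C)}.
$$

By honesty, $E\hat P_x=R_\tau$, where $\tau$ is the expected average of $g(X_i)$ over the prediction points in $L(x)$ of one tree. The event $G_x$ does not depend on the prediction points. On $G_x$, the node $L(x)$ and membership in it depend on those points only through irrelevant predictors. Hence
$$
\tau\le\Pr(G_x)\,Eg(X)+1-\Pr(G_x)\le1-\varrho/2 .
$$
Put $y^*=m(R_1)$. Lemma 6(ii), (1) and Jensen's inequality give
$$
\frac{c_1^2\varrho^2}4\le d^2(m(R_\tau),y^*)\le\mathcal E(R_\tau,y^*)\le E\,\mathcal E(\hat P_x,y^*)\le2E\,d(\hat r_\oplus(x),y^*).
$$
Also $d(m_\oplus(x),y^*)\le1-g(x)$. Thus every $x$ with $1-g(x)\le c_1^2\varrho^2/16$ satisfies
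$$
E\,d(\hat r_\oplus(x),m_\oplus(x))\ge c_1^2\varrho^2/16 .
$$
These points have probability at least $2^{-q}$ under (B). Since $g$ is Lipschitz, they have probability at least $c\varrho^{2q}$ under (C). In both cases $\mathcal R_n\ge c\varrho^{2q+4}$, which proves the theorem. ∎

*Proof of Theorem 1.* For (a), Lemma 3 shows that the first bound in Theorem 4 tends to zero as $K\to\infty$, uniformly in $\lambda\ge\lambda_0$. Fix $K$ for which it is at most $\varepsilon$. Then (6) holds for all $n\ge C\log p$ if $C$ is large enough.

For (b), apply Theorem 8(a) to the function (7). Here $M_\oplus(x,\cdot)=M_{R_0}+g(x)(M_{R_1}-M_{R_0})$, so (2) gives (A2) with $\mathcal V=4$. ∎

### A.4 Proofs of Results in Section 4

*Proof of Theorem 11.* Condition on the anchors, and put $\phi(x)=E\{\Phi(Y)\mid X=x\}$. The norm $|\Phi(z)|$ is the standard deviation of $J$ numbers in $[0,1]$. Hence $\Phi$ takes values in a Euclidean ball of diameter $1$.

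Centering removes the term $M_0(x)$, so $\phi$ is additive. The same bound on standard deviations gives
$$
|\phi(x)-\phi(x')|\le\tfrac12\operatorname{Lip}\{M_\oplus(x,\cdot)-M_\oplus(x',\cdot)\}.
$$
The Euclidean model for $\Phi(Y)$ therefore satisfies (A2) with the same $\mathcal V$. Given the tree and $X$, draw $X'$ from the design conditioned on $A_K(X)$. Then (11), with $\zeta=1$, gives
$$
E|\phi(X)-\phi(X')|^2\le8\mathcal V^2/(\lambda K).\tag{14}
$$

Fix $x,x'$ and put $G=M_\oplus(x,\cdot)-M_\oplus(x',\cdot)$. Two applications of (1) give
$$
2d^2(m_\oplus(x),m_\oplus(x'))\le G(m_\oplus(x'))-G(m_\oplus(x)).
$$
By (2), $G$ is 2-Lipschitz. For any two anchors, $|G(a_i)-G(a_k)|\le\sqrt{2J}\,|\phi(x)-\phi(x')|$. Replace each mean by its nearest anchor, take expectations, and use (14). This yields
$$
E\,d^2(m_\oplus(X),m_\oplus(X'))\le2D+2\mathcal V\sqrt{J/(\lambda K)} .
$$
By convexity and (1),
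$$
E\,\mathcal E(P_{A_K(X)},m_\oplus(X))\le E\,\mathcal E(P_{X'},m_\oplus(X))\le2E\,d(m_\oplus(X),m_\oplus(X')).
$$
Lemma 14 now proves (8). For (a), an $h$-net has $D\le h$. Choose $h$ small and then $K$ large.

For (b), fix $h\in(0,1)$. For each term of nonzero variation, let $v_j(t)$ be its variation on $[0,t]$, and partition $[0,1]$ by the value of $\lfloor qv_j(t)/h\rfloor$. This divides the cube into at most $\mathcal N=(1+q\mathcal V/h)^q$ cells $U$. Within each, $\operatorname{Lip}\{M_\oplus(x,\cdot)-M_\oplus(x',\cdot)\}\le h$. By (2), $d(m_\oplus(x),m(P_U))\le h/2$ for $x\in U$.

Cells of probability below $h/\mathcal N$ have total probability at most $h$. For any other cell $U$, some group has all $\ell$ of its predictor vectors in $U$, except with probability at most $\exp\{-J(h/\mathcal N)^\ell\}$. The responses of the first such group are independent draws from $P_U$. By Lemma 12, their mean has expected distance at most $\sqrt{2/\ell}$ from $m(P_U)$. Thus
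$$
D\le\tfrac32h+\sqrt{2/\ell}+\exp\{-J(h/\mathcal N)^\ell\}.
$$
Choose $h$, $\ell$, $J$ and $K$, in this order, to make (8) at most $\varepsilon$. These choices involve only $q,\mathcal V,\lambda_0,\varepsilon$. With $s=\lfloor(n-J\ell)/2\rfloor$, condition (6) holds for $n\ge C\log p$, where $C$ depends on the same quantities. ∎
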